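# A Short Proof of the Local Convergence of the Gauss–Newton–Secant Method under Generalized Lipschitz Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a short, self-contained proof of the local convergence theorem of Argyros, Shakhno, Iakymchuk, Yarmola and Argyros for the Gauss–Newton–Secant method. The theorem concerns least squares problems with a full-rank linearization and a small residual at the solution, under center and restricted Lipschitz conditions with nondecreasing averages. One inner product shows that each step contracts the larger of the last two errors, uniformly on the convergence ball. The printed theorem lacks a factor $1/r$ in two formulas, and we prove it with this factor restored. We also prove the printed version when its radius is at least one, and show by an example that it can fail otherwise.

**Keywords:** nonlinear least squares problem; Gauss–Newton–Secant method; divided differences; radius of convergence; error estimates

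**MSC:** 65J15

## 1. Introduction

The Gauss–Newton method [1] needs the Jacobian of the residual. When a derivative is available for only a part of the residual, a divided difference can be used for the other part. Consider the problem

$$\min_{x\in\mathbb R^p}\ \tfrac12\|H(x)\|^2,\qquad H=F+G:\mathbb R^p\to\mathbb R^m,\quad m\ge p, \tag{1}$$

with $F$ continuously differentiable and $G$ continuous. The Gauss–Newton–Secant method [2–4] starts from $x_{-1},x_0$ and computes

$$x_{n+1}=x_n-(A_n^TA_n)^{-1}A_n^TH(x_n),\qquad A_n=F'(x_n)+G(x_n,x_{n-1}). \tag{2}$$

Here $G(x,y)$ is a first order divided difference, that is, a matrix with $G(x,y)(x-y)=G(x)-G(y)$.

Argyros, Shakhno, Iakymchuk, Yarmola and Argyros [5, Theorem 1] gave a convergence radius and error estimates for (2) under Lipschitz conditions with averages, a notion due to Wang [6]. Their proof uses three lemmas on integral means, an expansion of $A_n^TA_n$ and the Banach lemma. It ends with a two-term recursive inequality whose coefficients sum to exactly one, so convergence needs a further argument, for which it refers to [7]. An argument of this kind is written out for a related method in [8]: one shrinks the ball, introduces a majorizing recurrence and estimates its characteristic roots. For smooth residuals, the analyses in [9,10] rely instead on perturbation theorems for the pseudoinverse [11].

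Our proof uses none of these tools. We multiply the normal equations by the new error and bound $\|A_nh\|$ from below by the triangle inequality. The resulting estimate is sharper than that of [5]. Its contraction factor is strictly less than one on the whole ball, so the borderline recursion never arises. We also derive the stationarity of the solution, which [5] uses without proof.

The ingredients are classical. The splitting of the error into a linearization term and a residual term appears in [1,5]. Averaged Lipschitz constants like ours are used in [10, Section 3.1], and a one-step estimate of similar shape for $G=0$ is [9, Lemma 15]. Our linear algebra is an elementary form of the perturbation bound for linear least squares [11], together with Weyl's bound for the smallest singular value, which is applied to Gauss–Newton methods in [12]. The contribution here is the short route to the theorem of [5].

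That theorem needs one correction. A factor $1/r$ is missing before $\int_0^rL(u)u\,du$ in its formulas (21) and (26), and without this factor the statement is false in general. Theorem 1 below restores the factor, in agreement with [5, Corollary 3]. It adds no hypothesis and retains every conclusion.

Section 2 contains the proof and treats the printed version. Section 3 gives the counterexample and a comparison of radii, and Section 4 concludes.

## 2. Local Convergence Analysis

We use the Euclidean norm and the induced matrix norm. Throughout, $D\subseteq\mathbb R^p$ is open and convex, $F$ is continuously differentiable on $D$, $G$ is continuous on $D$, and $x^*\in D$ solves (1). With $A_*=F'(x^*)+G(x^*,x^*)$, we assume that $A_*^TA_*$ is invertible and

$$\|(A_*^TA_*)^{-1}\|\le B,\qquad \|A_*\|\le\alpha,\qquad \|H(x^*)\|\le\eta. \tag{3}$$

Put $\sigma=B^{-1/2}$. Then $\|A_*h\|\ge\sigma\|h\|$ for all $h$, and in particular $\sigma\le\alpha$. Write

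$$\rho(x)=\|x-x^*\|,\qquad x^\tau=x^*+\tau(x-x^*),\qquad \Omega(x^*,r)=\{x:\rho(x)<r\}.$$

Let $L_0,M_0,L,M$ be positive nondecreasing functions on $[0,\infty)$. A function given only on a compact interval is extended by its last value.

**Definition 1.** *The center Lipschitz conditions hold on a set if, for all $x,y$ in it,*

$$\|F'(x)-F'(x^*)\|\le\int_0^{\rho(x)}L_0(u)\,du,\qquad \|G(x,y)-G(x^*,x^*)\|\le\int_0^{\rho(x)+\rho(y)}M_0(u)\,du. \tag{4}$$

**Definition 2.** *The radius Lipschitz conditions hold on a set if, for all $x,y,x',y'$ in it and all $\tau\in[0,1]$,*

$$\|F'(x)-F'(x^\tau)\|\le\int_{\tau\rho(x)}^{\rho(x)}L(u)\,du,\qquad \|G(x,y)-G(x',y')\|\le\int_0^{\|x-x'\|+\|y-y'\|}M(u)\,du. \tag{5}$$

For $r>0$ define the means

$$\begin{aligned}
\ell_0&=\frac1r\int_0^rL_0(u)\,du=\int_0^1L_0(tr)\,dt, &\quad \mu_0&=\frac1{2r}\int_0^{2r}M_0(u)\,du=\int_0^1M_0(2tr)\,dt,\\
\ell&=\frac1{r^2}\int_0^rL(u)u\,du=\int_0^1tL(tr)\,dt, &\quad \mu&=\frac1r\int_0^rM(u)\,du=\int_0^1M(tr)\,dt.
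\end{aligned}$$

Each is continuous in $r$ by its first expression and nondecreasing by its second. We omit the argument $r$ when it is clear. Set

$$w(r)=(\ell_0+2\mu_0)r,\qquad \varphi(r)=B(2\alpha+w)w.$$

The function $\varphi$ is continuous and increases strictly from $0$ to $\infty$. Let $\gamma$ be the solution of $\varphi(\gamma)=1$, and let $\Omega_0=D\cap\Omega(x^*,\gamma)$.

**Lemma 1.** *Assume (3). Let (4) and (5) hold on a ball $\Omega(x^*,r)\subseteq D$ for which $s=\sigma-w(r)>0$. For $x,y$ in this ball, the matrix $A=F'(x)+G(x,y)$ has full column rank, and $x^+=x-(A^TA)^{-1}A^TH(x)$ satisfies*

$$\rho(x^+)\le\frac{\eta}{s^2}\big[\mu_0\rho(y)+(\ell_0+\mu_0)\rho(x)\big]+\frac1s\big[\mu\rho(y)+\ell\rho(x)\big]\rho(x). \tag{6}$$

*If moreover*

$$\kappa(r):=\frac{\eta(\ell_0+2\mu_0)}{s^2}+\frac{(\ell+\mu)r}{s}<1,$$

*then for all $x_{-1},x_0$ in the ball the sequence (2) is well defined, stays in the ball and converges to $x^*$.*

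**Proof.** Put $E=A-A_*$ and

$$d=H(x)-H(x^*)-A(x-x^*)=\Big[\int_0^1\big(F'(x^\tau)-F'(x)\big)\,d\tau+G(x,x^*)-G(x,y)\Big](x-x^*).$$

The means are nondecreasing, and $\int_0^1\int_{\tau a}^{a}L(u)\,du\,d\tau=a\,\ell(a)$ for $a>0$. Hence (4) and (5) give

$$\|E\|\le\mu_0\rho(y)+(\ell_0+\mu_0)\rho(x)\le w,\qquad \|d\|\le\big[\mu\rho(y)+\ell\rho(x)\big]\rho(x). \tag{7}$$

In the special case $y=x^*$, these bounds show that

$$H(x)-H(x^*)-A_*(x-x^*)=d+E(x-x^*)=O(\rho(x)^2).$$

Thus $H$ has derivative $A_*$ at $x^*$. Since $x^*$ minimizes $\|H\|^2$, we get $A_*^TH(x^*)=0$.

For any $x,y$ in the ball, $\|Ah\|\ge\|A_*h\|-\|Eh\|\ge s\|h\|$, so $A$ has full column rank. With $e=x^+-x^*$, the definition of $x^+$ reads $A^T(Ae+d+H(x^*))=0$. Taking the inner product with $e$ and using $A_*^TH(x^*)=0$, we obtain

$$\|Ae\|^2=-\langle Ae,d\rangle-\langle Ee,H(x^*)\rangle\le\|Ae\|\Big(\|d\|+\frac{\eta\|E\|}{s}\Big).$$

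Therefore $s\|e\|\le\|Ae\|\le\|d\|+\eta\|E\|/s$, and (7) yields (6).

Finally, (6) implies $\rho(x^+)\le\kappa\max\{\rho(x),\rho(y)\}$. If $\kappa<1$, induction shows that all iterates are defined, lie in the ball, and satisfy

$$\rho(x_n)\le\kappa^{\lceil n/2\rceil}\max\{\rho(x_0),\rho(x_{-1})\}\to0.\qquad\square$$

The theorem now follows by comparing constants.

**Theorem 1** ([5, Theorem 1], with the factor $1/r$ restored). *Assume (3). Let (4) hold on $D$, let (5) hold on $\Omega_0$, and suppose that $B\eta\,w(R)/R<1$ for some $R>0$. Then the function*

$$q(r)=B\big[(\alpha+w)(\ell+\mu)r+\eta(\ell_0+2\mu_0)\big]+\varphi(r)-1 \tag{8}$$

*has a unique positive zero $r_*$, and $r_*<\gamma$. Suppose that $\Omega=\Omega(x^*,r_*)\subseteq D$. Then, for all $x_{-1},x_0\in\Omega$, the sequence (2) is well defined, stays in $\Omega$ and converges to $x^*$. For $n\ge0$, the errors $\rho_n=\|x_n-x^*\|$ satisfy*

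$$\rho_{n+1}\le C_1\rho_{n-1}+C_2\rho_n+C_3\rho_{n-1}\rho_n+C_4\rho_n^2, \tag{9}$$

*where, with all functions evaluated at $r_*$ and $g=B/(1-\varphi)$,*

$$C_1=g\eta\mu_0,\qquad C_2=g\eta(\ell_0+\mu_0),\qquad C_3=g(\alpha+w)\mu,\qquad C_4=g(\alpha+w)\ell. \tag{10}$$

**Proof.** The function $q$ is continuous and strictly increasing, with $q(0+)\le B\eta\,w(R)/R-1<0$ and $q(\gamma)>0$. So it has a unique positive zero $r_*$, and $r_*<\gamma$. In particular, $\Omega\subseteq\Omega_0$.

Take $r=r_*$. Since $Bw^2\le\varphi<1$, we have $s=\sigma-w>0$. Since $\sigma\le\alpha$, we have $s^2\ge\sigma^2-(2\alpha+w)w=1/g$. Hence

$$\frac1{s^2}\le g,\qquad \frac1s\le gs<g(\alpha+w).$$

These inequalities turn (6) into (9). They also give

$$\kappa(r_*)<C_1+C_2+(C_3+C_4)r_*=1, \tag{11}$$

where the equality is the equation $q(r_*)=0$. Lemma 1 now gives all the assertions. $\square$

**Remark 1** (the printed version). In [5, (35)], the integral $\int_0^1\int_{\tau a}^aL(u)\,du\,d\tau$ is evaluated as $\int_0^aL(u)u\,du$. Its value is $a^{-1}\int_0^aL(u)u\,du$. Correspondingly, formulas (21) and (26) of [5] have $r\ell(r)$ where (8) and (10) have $\ell(r)$. The other constants agree with ours. For constant $L_0,M_0,L,M$, our (8) and (10) give exactly formulas (63) and (66)–(68) of [5], which indicates that Theorem 1 is the intended statement.

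Let $\tilde q$ be the printed function. The first paragraph of the proof applies to it and gives a unique positive zero $\tilde r<\gamma$. If $\tilde r\ge1$, then $\ell(\tilde r)\le\tilde r\,\ell(\tilde r)$, so the second paragraph applies as well and proves the theorem exactly as printed. If $\tilde r<1$, both the printed convergence claim and the printed estimate can fail (Example 1).

**Corollary 1.** *Under the assumptions of Theorem 1 with $\eta=0$, the R-order of convergence of (2) is at least $(1+\sqrt5)/2$.*

**Proof.** Put $t_n=\rho_n/r_*$ and $\theta=\max\{t_{-1},t_0\}<1$. By (9) and (11), $t_{n+1}\le t_n\max\{t_n,t_{n-1}\}$. Induction gives $t_n\le\theta^{f_{n+2}}$, where $f_1=f_2=1,\ f_3=2,\dots$ are the Fibonacci numbers. $\square$

**Corollary 2.** *Under the assumptions of Theorem 1, let*

$$\hat r=\sup\{r>0:\ w(r)<\sigma,\ \kappa(r)<1\}.$$

*Then $\hat r$ does not depend on $\alpha$, and $\hat r>r_*$. If $r\le\hat r$, $\Omega(x^*,r)\subseteq D$, and (5) holds on $\Omega(x^*,r)$, then (2) converges to $x^*$ for all $x_{-1},x_0\in\Omega(x^*,r)$.*

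**Proof.** The function $\kappa$ does not involve $\alpha$, and it is continuous and increasing where $w<\sigma$. Thus (11) gives $\hat r>r_*$. For convergence, apply Lemma 1 with any radius strictly between $\max\{\rho_0,\rho_{-1}\}$ and $r$. $\square$

## 3. Numerical Examples

The first example shows that the correction in Remark 1 is necessary.

**Example 1.** Let $a=0.41$ and $b=0.385$. Let $h$ be the even continuous function that equals $t$ on $[0,b]$, is affine on $[b,a]$, and equals $-a$ on $[a,\infty)$. Then $|h(t)|\le|t|$, and $h$ has Lipschitz constant $(a+b)/(a-b)=31.8$. The odd function $f(t)=t+\int_0^th(u)\,du$ satisfies

$$f'(a)=0.59,\qquad f(a)=a+\tfrac12b^2-\tfrac12(a-b)^2=0.4838=2af'(a).$$

Take $p=m=1$, $D=\mathbb R$, $F(x)=10^{-3}f(10^3x)$, $G\equiv0$ and $x^*=0$. All hypotheses of [5, Theorem 1] hold with

$$B=\alpha=1,\qquad\eta=0,\qquad L_0=1000,\qquad L=32000,\qquad M_0=M=1.$$

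The printed function is

$$\tilde q(r)=(1+1002r)(16000r^2+r)+(2+1002r)\,1002r-1.$$

For $x_0=10^{-3}a$ we find $\tilde q(x_0)<0.0044+0.9905-1<0$, so $x_0<\tilde r$. However, $F$ is odd and $F(x_0)=2x_0F'(x_0)$. Starting from $x_{-1}=x_0$, method (2) therefore gives $x_n=(-1)^nx_0$ for $n\ge0$, which does not converge.

The printed error estimate also fails, since it would give $|x_1|\le x_0^2/\tilde r<x_0$. The corrected radius satisfies $r_*<10^{-4}$, so Theorem 1 excludes this starting point.

The second example shows the gain from using Lemma 1 directly.

**Example 2.** Consider the zero residual instance of [5, Example 2]:

$$F(x)=(x,\ 0.4x^3+x,\ 0)^T,\qquad G(x)=(0,\ 0,\ 0.4|x^2-1|-0.4)^T,\qquad D=(-0.5,\,0.5).$$

Here $x^*=0$, $\eta=0$ and $\sigma=\sqrt2$. Conditions (4) and (5) hold on all of $D$ with $L_0=0.6$, $L=1.2$ and $M_0=M=0.4$. Thus $w(0.5)=0.7$ and

$$\kappa(0.5)=\frac{0.5}{\sqrt2-0.7}<0.71.$$

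By Lemma 1, the method converges from every pair of starting points in $D$, a ball of radius $0.5$. The radius reported in [5, Table 3] is $0.319259$.

## 4. Conclusions

With its missing factor restored, the local convergence theorem of [5] follows from two linearization bounds, one inner product and a comparison of constants. The uncorrected statement holds when its radius is at least one, but not in general. The same argument gives a uniform contraction factor on the convergence ball. It also gives a larger radius, provided that the larger ball lies in $D$ and the Lipschitz conditions hold on it.
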